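# An exponential quantum query advantage for broadband spectral proper orthogonal decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erle, Halpenny, Mengaldo and Luongo gave a quantum algorithm for spectral proper orthogonal decomposition (SPOD) and then dequantized it. Both algorithms need the energy to concentrate on a few of the $N=2^n$ frequencies. We allow an arbitrary power spectrum. We assume instead that the trace-normalized cross-spectral density is within root-mean-square distance $\eta$ of a combination of unknown time delays of total weight $K$. Then $\mathrm{poly}(K/\epsilon)\log N$ state-preparation queries give the relative energies and approximate mode states at a requested frequency. The energy-weighted root-mean-square error is at most $\eta+\epsilon$, and the query count does not depend on the number of variables or blocks. For $K=2$ and a small constant $\epsilon$, the classical sample-and-query complexity is $\tilde\Theta(\sqrt N)$, so this exponential advantage cannot be dequantized. For constant $K$ and $\epsilon$, a variant runs in time $N^{O(1/\log\log N)}$, up to logarithms of the other dimensions. This exponent is optimal up to a constant factor if learning with errors is exponentially hard.

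## 1 Motivation

SPOD decomposes a statistically stationary flow into coherent structures that each oscillate at one frequency [1, 2]. The data form an array $Q\in\mathbb R^{M\times L\times N}$ with $M$ variables, $L$ blocks and $N$ time steps per block, normalized so that $\|Q\|_F=1$. A unitary DFT in time gives matrices $\hat Q_k\in\mathbb C^{M\times L}$. The modes $\psi_{k,r}$ and energies $\lambda_{k,r}$ are the eigenvectors and eigenvalues of the cross-spectral densities $C_k=\hat Q_k\hat Q_k^\dagger$.

Erle et al. [3] observed that one preparation of $|Q\rangle$ and one QFT produce the state

$$\sigma=\sum_k|k\rangle\langle k|\otimes C_k .$$

Their algorithm qSPOD finds all energies above $\tau$, to precision $\epsilon\le\tau$, with $\tilde O(1/\epsilon\tau)$ queries. For Fourier-sparse time series, their classical algorithm dSPOD matches this up to a polynomial in the sample-and-query (SQ) model [4]. They conclude that the exponential separation is lost.

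Both bounds concern tonal flows. Turbulence also has a broadband part, in which a frequency carries energy of order $1/N$ even when a single mode dominates it. There one must take $\tau=O(1/N)$, and the qSPOD bound is at least of order $N^2$. Two questions follow.

First, can a quantum algorithm decompose one frequency without paying for its small weight? Amplitude amplification takes about $\sqrt N$ queries for each copy of $C_k/\mathrm{tr}\,C_k$. The classical remedy is to average neighbouring frequencies [2]. This fails when one variable follows another with a long delay $h$, because the modes then contain the rapidly varying phase $e^{2\pi ihk/N}$.

Second, if such an algorithm exists, can it also be dequantized?

We answer yes to the first question and no to the second, for flows with summable delays. The algorithm of Section 2.1 uses swap tests on $\sigma$ to learn *which* frequencies to average, and then block-encodes that average. It never postselects on the requested frequency or reconstructs a mode classically. Section 2.2 makes its running time subpolynomial, and Section 2.3 allows every variable its own delay. Section 2.4 determines the classical query complexity, and Section 2.5 proves quantum lower bounds.

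The closest earlier work concerns hidden shifts. For a white signal and its delayed copy, the expectation of $\sigma$ is a dihedral coset state. A single shift can be found with $O(\log N)$ queries [5] or in time $2^{O(\sqrt{\log N})}$ [6], and the problem is tied to lattices [7]. Montanaro [8] tolerates a $2^{-\Theta(\sqrt{\log N})}$ fraction of errors. A recent preprint [9] recovers a noisy shift in time $2^{O(n/\log n)}$, so that running time is already known for one shift. Our guarantee holds for every input array, with any number of delays, any power spectrum, adversarial model error and unknown $M\times M$ coefficients.

Fanizza, Quek and Rosati [10] learn classical-quantum states such as $\sigma$ with a number of copies governed by logarithmic covering numbers. For our model class these grow at least linearly in $M$, whereas our query count is independent of $M$.

## 2 Results

Let $N=2^n$ and $\chi_h(k)=e^{2\pi ihk/N}$ for $h,k\in\mathbb Z_N$. The power spectrum $\mu_k=\mathrm{tr}\,C_k$ is a probability distribution. The matrix $\rho_k=C_k/\mu_k$ is a density matrix, chosen arbitrarily if $\mu_k=0$. Its eigenvalues $\nu_{k,r}=\lambda_{k,r}/\mu_k$, in decreasing order and padded with zeros, are the *relative energies*.

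For matrix-valued functions of $k$, put $\langle S,S'\rangle_\mu=\sum_k\mu_k\,\mathrm{tr}\,S_k^\dagger S'_k$, with norm $\|\cdot\|_\mu$. A *delay model of weight $K$* is a function

$$S_k=\sum_{h\in\mathbb Z_N}\chi_h(k)A_h,\qquad \sum_h\|A_h\|_F\le K .$$

Let $\eta_K(Q)$ be the least value of $\|\rho-S\|_\mu$ over such models. The algorithms are given neither the delays, nor the matrices $A_h$, nor $\eta_K(Q)$.

**Problem 1 (Broadband SPOD).** *Given access to $Q$, parameters $K\ge1$ and $\epsilon\in(0,1/2)$, and a frequency $k$, output estimates $\tilde\nu_{k,r}\in[0,1]$, with unlisted values read as zero. Taking expectations over the algorithm's randomness, we require*

$$\sum_k\mu_k\,\mathbb E\max_r|\tilde\nu_{k,r}-\nu_{k,r}|^2\le(\eta_K(Q)+\epsilon)^2. \tag{1}$$

One copy of $\sigma$ gives a sample $k\sim\mu$. Hence $O(\epsilon^{-2})$ quantum runs also estimate the total energy $\sum_k\lambda_{k,1}$ of the leading modes within $\eta_K(Q)+2\epsilon$.

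**Assumption 1 (Summable delays).** *We have $\eta_K(Q)\le\epsilon$, where $K/\epsilon\le\mathrm{polylog}\,N$.*

**Assumption 2 (Access).** *A quantum algorithm may call a unitary $U_Q$ preparing $\sum Q_{mlt}|m,l,t\rangle$, and its inverse, as in [3]. A classical algorithm may query entries and the norms $\|Q_{m**}\|$ and $\|Q_{ml*}\|$. It may also sample $m$, $l$ given $m$, and $t$ given $(m,l)$, in proportion to squared norms.*

Our upper bounds hold for every $Q$. Assumption 1 describes when they are both cheap and accurate. It places no restriction on $\mu$, and three observations show its scope.

* **Tonal flows.** Parseval and Cauchy–Schwarz show that any function $S$ has weight at most $(\sum_k\|S_k\|_F^2)^{1/2}$. Suppose, as in [3], that the modes above $\tau$ carry energy at least $1-\delta$. Restricting $\rho$ to their frequencies gives $\eta_K\le\sqrt\delta$ for $K=\tau^{-1/2}$. The same bound gives $\eta_{\sqrt N}=0$ for every $Q$.
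* **Slowly varying modes.** Suppose $\sum_{k\in\mathbb Z_N}\|\rho_{k+1}-\rho_k\|_F\le V$. Summation by parts gives $\|A_h\|_F\le V/(4|h|)$ for $0<|h|\le N/2$. Thus $\eta_K=0$ for $K=1+Vn$.
* **Convection.** Split the variables into $D$ groups and delay each group by an arbitrary cyclic lag. This splits each $A_h$ into $D^2$ blocks, whose norms sum to at most $D\|A_h\|_F$. The model error is unchanged and the weight grows by a factor of at most $D$.

### 2.1 Quantum broadband SPOD

Write $\eta=\eta_K(Q)$ and fix

$$\zeta=\epsilon/8,\qquad \theta=\zeta^2/K,\qquad J=\lceil64\,\theta^{-4}\zeta^{-2}\rceil .$$

For a function $f$ on $\mathbb Z_N$, let $X_f=\sum_kf(k)C_k$. We will approximate each $\rho_k$ by some $X_w$ with $|w|\le J$. The exact choice $w=\mathbf 1_{\{k\}}/\mu_k$ would typically have size $N$.

**The frequency average.** Given *features* $f_1,\dots,f_j:\mathbb Z_N\to[-1,1]$ with $j\le J$, put $\mathbf f=(f_1,\dots,f_j)^\top$ and

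$$\Gamma=\mathbb E_\mu[\mathbf f\mathbf f^\top],\qquad W(k,k')=\mathbf f(k)^\top(I+\Gamma)^{-1}\mathbf f(k'),\qquad R_k=\rho_k-X_{W(k,\cdot)} .$$

Then $|W|\le J$, and the residual $R_k$ is Hermitian. This is the ridge formula used for conditional mean embeddings [11]. We choose the features greedily, in the spirit of [12], starting from none.

Call a randomized rule for the next feature $f$ *productive* if, conditionally on all previous rounds,

$$\max_h\|\mathbb E_\mu[\chi_hR]\|_F\ge\theta\quad\Longrightarrow\quad\mathbb E_f\,\|\mathbb E_\mu[fR]\|_F^2\ge\theta^4/32. \tag{2}$$

**Lemma 1.** *After $J$ rounds of a productive rule, $\mathbb E\|R\|_\mu^2\le(\eta+2\zeta)^2$.*

*Proof.* On $L^2(\mu)$ let $P=(I+\sum_if_if_i^*)^{-1}$, acting entrywise on matrix-valued functions. The Woodbury identity gives $R=P\rho$. Put $\Phi=\langle\rho,P\rho\rangle_\mu$. Since $0\preceq P\preceq I$, we have $\|R\|_\mu^2\le\Phi\le1$. By the Sherman–Morrison formula, adding $f$ lowers $\Phi$ by

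$$\frac{\|\mathbb E_\mu[fR]\|_F^2}{1+\langle f,Pf\rangle_\mu}\ge\tfrac12\|\mathbb E_\mu[fR]\|_F^2 .$$

For an optimal delay model $S$,

$$\Phi=\langle\rho-S,R\rangle_\mu+\langle S,R\rangle_\mu\le\eta\sqrt\Phi+K\max_h\|\mathbb E_\mu[\chi_hR]\|_F .$$

If $\sqrt\Phi>\eta+\zeta$, the maximum therefore exceeds $\theta$, and the next round lowers $\Phi$ by at least $\theta^4/64$ in expectation.

Let $p$ be the probability that $\sqrt\Phi>\eta+\zeta$ at the end. Since $\Phi$ never increases, every round has expected decrease at least $p\theta^4/64$. The total decrease is at most 1, so $p\le\zeta^2$. Hence $\mathbb E\Phi\le(\eta+\zeta)^2+\zeta^2$. ∎

**A productive rule.** We reduce the choice of $f$ to a scalar problem. A *$\delta$-learner* receives independent samples $(x,y)\in\mathbb Z_N\times[-1,1]$ from an arbitrary distribution. With probability at least $2/3$, it returns $g:\mathbb Z_N\to[-1,1]$ such that

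$$\mathbb E[y\,g(x)]\ge\max_h|\mathbb E[y\chi_h(x)]|-\delta. \tag{3}$$

For this, $O(n/\delta^2)$ samples suffice. Estimate all $N$ expectations within $\delta/2$, pick the largest in modulus, and return $\mathrm{Re}(e^{-i\varphi}\chi_h)$, where $\varphi$ is its estimated phase.

A round first samples $\mathrm{poly}(J)$ frequencies to form an empirical Gram matrix $\tilde\Gamma\succeq0$. With probability at least $0.9$, it satisfies $\|\tilde\Gamma-\Gamma\|\le\theta^2/(8J)$. Define $\tilde W$ and $\tilde R$ using $\tilde\Gamma$. Always $|\tilde W|\le J$. On this event the resolvent identity gives $|\tilde W-W|\le\theta^2/8$, so

$$\|\tilde R_k-R_k\|_F\le\theta^2/8\quad\text{for all }k. \tag{4}$$

Now take two copies of $\sigma$ and measure their frequencies $k$ and $k_1$. With equal probability, keep the first spatial register with weight $v=2$, or the second with weight $v=-2\tilde W(k,k_1)$. Given $k$, the expectation of the weight times the retained state is $\tilde R_k$.

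Repeat this independently, obtaining $k'$ and $v'$. A swap test on the two retained registers has outcome $z=\pm1$. The label $y=vv'z$ satisfies

$$|y|\le4J^2,\qquad\mathbb E[y\mid k,k']=\mathrm{tr}(\tilde R_k\tilde R_{k'}).$$

Put $x=k-k'$. If $h$ satisfies the premise of (2), then

$$\mathbb E[y\chi_h(x)]=\|\mathbb E_\mu[\chi_h\tilde R]\|_F^2\ge(7\theta/8)^2\ge\tfrac34\theta^2 .$$

Run a learner with $\delta=\theta^2/(16J^2)$ on samples $(x,y/4J^2)$. When it succeeds, $\mathbb E[y\,g(k-k')]\ge\theta^2/2$. Draw a fresh $k'\sim\mu$ and take $f(k)=g(k-k')$ as the next feature.

To verify (2), let $Y_{k'}=\mathbb E_{k\sim\mu}[g(k-k')\tilde R_k]$. Then

$$\theta^2/2\le\langle Y,\tilde R\rangle_\mu\le\tfrac98\|Y\|_\mu .$$

By (4), it follows that

$$\big(\mathbb E_{k'}\|\mathbb E_\mu[fR]\|_F^2\big)^{1/2}\ge\big(\tfrac49-\tfrac18\big)\theta^2\ge\theta^2/4 .$$

The Gram estimate and the learner both succeed with probability above $1/2$, so the rule is productive. All $J$ rounds together use $\mathrm{poly}(J)\,n$ copies of $\sigma$.

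**Energies.** After the last round, estimate $\Gamma$ again so that (4) fails with probability at most $\zeta^2/2$. For the requested $k$, put $w=\tilde W(k,\cdot)$ and $H=X_w=\rho_k-\tilde R_k$.

Let $|\hat Q\rangle$ be the input state after the QFT. Let $D_w$ act on its frequency register by multiplication by $w$, and let SWAP exchange its spatial register with a target register. Expanding in coordinates gives

$$(\langle\hat Q|\otimes I)\,D_w\,\mathrm{SWAP}\,(|\hat Q\rangle\otimes I)=H .$$

This is a weighted form of [13, Lemma 45]. A controlled rotation implements $D_w/J$, so two queries give a block-encoding of $H/J$, or a controlled one.

By [13, Theorem 56], a real polynomial of degree $d$, bounded by $1/2$ on $[-1,1]$, can be applied to a block-encoded Hermitian matrix with $O(d)$ uses of the encoding. Suppose $\phi$ is $\Lambda$-Lipschitz and $|\phi|\le\Lambda$. Jackson's theorem then gives a block-encoding of $\phi(H)/4\Lambda$, with error $\delta'$, using $O(J/\delta')$ queries.

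For each $u\in\{\zeta,2\zeta,\dots\}\cap(0,1]$, let $\phi_u$ equal 0 below $u$, equal 1 above $u+\zeta$, and be linear in between. The function $\phi_u^\circ(x)=\phi_u(x)/x$ has size and Lipschitz constant $O(\zeta^{-2})$, and

$$\mathrm{tr}\,\phi_u(H)=\mathbb E_{k'\sim\mu}\big[w(k')\,\mathrm{tr}(\rho_{k'}\phi_u^\circ(H))\big].$$

Hadamard tests on copies of $\sigma$ estimate all these traces within $1/3$, with failure probability $\zeta^2/2$, using $\mathrm{poly}(J)$ queries. Let $\tilde\nu_{k,r}$ be the largest $u$ whose estimate is at least $r-1/2$, or zero if there is none.

Let $H^\flat$ be $H$ with its eigenvalues clipped to $[0,1]$. Write $\alpha_1\ge\alpha_2\ge\cdots$ for the clipped eigenvalues, padded with zeros. An estimate of at least $r-1/2$ forces $\alpha_r\ge u$. Conversely, $\alpha_r\ge u+\zeta$ forces such an estimate. Therefore

$$\alpha_r-2\zeta\le\tilde\nu_{k,r}\le\alpha_r .$$

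Clipping is the Frobenius projection onto the convex set $\{0\preceq X\preceq I\}$, which contains $\rho_k$. So $\|H^\flat-\rho_k\|_F\le\|\tilde R_k\|_F$, and Weyl's inequality gives

$$\max_r|\tilde\nu_{k,r}-\nu_{k,r}|\le\|\tilde R_k\|_F+2\zeta .$$

**Modes.** Let $u=\tilde\nu_{k,r}>0$. Take a trapezoidal function $\kappa$ equal to 1 on $[u,u+2\zeta]$ and to 0 outside $[u-\zeta,u+3\zeta]$. The operator $\kappa(H^\flat)$ is a Lipschitz function of $H$. Apply its block-encoding to the spatial register of $\sigma$, whose state is $\bar\rho=\sum_{k'}C_{k'}$, and repeat until it succeeds.

The $r$th eigenvector of $H$ has eigenvalue at least $\zeta$ and filter value 1. Since $H\preceq J\bar\rho$, it has weight at least $\zeta/J$ in $\bar\rho$. Each attempt thus succeeds with probability $1/\mathrm{poly}(J)$.

Using $\mathrm{poly}(J)$ queries in total, we obtain a state $\xi_{k,r}$ within trace distance $\zeta^2$ of one supported where $|H^\flat-u|\le3\zeta$. Consequently $\mathrm{tr}[\xi_{k,r}(H^\flat-u)^2]\le10\zeta^2$, and

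$$e_{k,r}:=\|(\rho_k-\tilde\nu_{k,r}I)\,\xi_{k,r}^{1/2}\|_F\le\|\tilde R_k\|_F+4\zeta .$$

Outside a failure event of probability $\zeta^2$, both the energy errors and the residuals $e_{k,r}$ are at most $\|R_k\|_F+5\zeta$. They are always at most 1. Lemma 1 and Minkowski's inequality bound the root-mean-square error by $\eta+2\zeta+5\zeta+\zeta=\eta+\epsilon$. We have proved the following.

**Result 1 (Quantum broadband SPOD).** *A quantum algorithm solves Problem 1 for every $Q$ with $\mathrm{poly}(K/\epsilon)\log N$ queries to $U_Q$ and $U_Q^\dagger$, independently of $M$ and $L$. For each nonzero estimate it also prepares a state $\xi_{k,r}$, and the residuals of these states satisfy*

$$\sum_k\mu_k\,\mathbb E\max_re_{k,r}^2\le(\eta_K(Q)+\epsilon)^2 .$$

If all other eigenvalues of $\rho_k$ are at distance at least $\Delta$ from $\tilde\nu_{k,r}$, Markov's inequality gives $\langle\psi_{k,r}|\xi_{k,r}|\psi_{k,r}\rangle\ge1-e_{k,r}^2/\Delta^2$. Nearly degenerate modes are not separated.

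### 2.2 Subpolynomial time

The learner above examines all $N$ delays. We replace it by adapting to $\mathbb Z_N$ the agnostic parity learner of Kalai, Mansour and Verbin [14], which builds on Blum, Kalai and Wasserman [15]. The boosting step follows [16, 17]. The resulting $g$ need not be a character, which is why Section 2.1 allowed arbitrary bounded features.

**Lemma 2.** *If $\log(1/\delta)=O(\sqrt n)$, there is a $\delta$-learner whose running time and output circuit size are $2^{O(n/\log n)}$.*

*Proof.* We may assume that $n$ is large. Put

$$a=\lceil\tfrac14\log_2n\rceil,\qquad b=\lceil n/a\rceil,\qquad\gamma=(\delta/8)^{2^a},$$

so that $1/\gamma=2^{O(n^{3/4})}$. We maintain a predictor $p:\mathbb Z_N\to[-1,1]$, initially zero.

*A weak predictor.* Suppose that $|\mathbb E[(y-p(x))\chi_h(x)]|\ge\delta/2$ for some $h$. Let $G_j=2^{jb}\mathbb Z_N$, so $G_0=\mathbb Z_N$ and $G_a=\{0\}$. We define distributions $\mathcal D_j$ on $G_j\times[-1,1]$.

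Let $\mathcal D_0$ be the equal mixture of $(x,(y-p(x))/2)$ and a uniform point with label zero. To sample $\mathcal D_{j+1}$, draw $(x,z)$ from $\mathcal D_j$. Then draw $(x',z')$ from $\mathcal D_j$ conditioned on $x'\in x+G_{j+1}$, and output $(x-x',zz')$.

Let $c_j=\mathbb E_{\mathcal D_j}[z\chi_h(x)]$. Summing over the cosets $C$ of $G_{j+1}$ in $G_j$ gives

$$c_{j+1}=\sum_C\mathcal D_j(C)\,\big|\mathbb E_{\mathcal D_j}[z\chi_h(x)\mid x\in C]\big|^2\ge|c_j|^2 .$$

Since $|c_0|\ge\delta/8$, we obtain $\mathbb E_{\mathcal D_a}[z]=c_a\ge\gamma$.

For each $j<a$ and each coset $C$, draw a *pivot* from $\mathcal D_j$ conditioned on $C$, using fresh samples at each level. Given $x$, subtract at each successive level the pivot point of its current coset. Let $u(x)$ be the product of the labels of the pivots used.

Apply this procedure to a fresh sample of $\mathcal D_0$, multiplying its label by the pivot labels along the way. By induction, after $j$ steps the sample has law $\mathcal D_j$, when we average over the pivots. Hence

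$$\mathbb E_u\,\mathbb E[(y-p(x))u(x)]=4c_a\ge4\gamma .$$

The inner expectation is at most 2, so it is at least $3\gamma$ with probability at least $\gamma/2$.

*Sampling the pivots.* Every point of $G_j$ has probability at least $1/(2|G_j|)$ under $\mathcal D_j$. This holds for $j=0$ by construction. Inductively, for $t\in G_{j+1}$,

$$\mathcal D_{j+1}(t)=\sum_C\sum_{x'\in C}\frac{\mathcal D_j(x')\,\mathcal D_j(x'+t)}{\mathcal D_j(C)}\ge\frac{[G_j:G_{j+1}]}{2|G_j|}=\frac1{2|G_{j+1}|}.$$

In particular, every coset has probability at least $2^{-b-1}$.

To obtain $B\ge2^bn^2$ samples of $\mathcal D_{j+1}$, draw $B$ samples of $\mathcal D_j$. Pair each with the next unused member of its coset in an independent stream from $\mathcal D_j$. The outputs are exactly independent and have law $\mathcal D_{j+1}$. By Chernoff bounds, $4B$ stream elements suffice except with probability $2^{b+1}e^{-n^2/6}$.

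A batch of size $2^bn^2$ also meets every coset except with probability $e^{-\Omega(n^2)}$. All pivots therefore cost time $5^a2^b\,\mathrm{poly}(n)$ and as many evaluations of $p$, with failure probability $e^{-\Omega(n^2)}$.

*Boosting.* In each round, generate $O(n/\gamma)$ weak predictors and include $-\mathrm{sgn}\,p$ as a further candidate. Estimate each candidate's correlation with $y-p$ within $\gamma$, using $O(n/\gamma^2)$ samples. If some candidate $u$ has estimate at least $2\gamma$, replace $p$ by $p+\gamma u$ clipped to $[-1,1]$. Otherwise output $g=\mathrm{sgn}\,p$.

An update lowers $\mathbb E(y-p)^2$ by at least $\gamma^2$, so there are at most $\gamma^{-2}$ updates. Each round fails with probability $e^{-\Omega(n)}$, and the total failure probability is $o(1)$.

At termination, $|\mathbb E[(y-p)\chi_h]|<\delta/2$ for every $h$, and $\mathbb E[(y-p)g]\ge-3\gamma\ge-\delta/2$. Thus

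$$\mathbb E[yg]\ge\mathbb E|p|-\delta/2\ge|\mathbb E[p\chi_h]|-\delta/2\ge|\mathbb E[y\chi_h]|-\delta .$$

We evaluate $p$ by replaying its updates. The time and circuit size are $\mathrm{poly}(n,5^a,2^b,1/\gamma)=2^{O(n/\log n)}$. ∎

Apart from the learner and the evaluation of its output, Section 2.1 uses $\mathrm{poly}(J,\log MLN)$ operations. This gives the next result.

**Result 2 (Running time).** *If $K/\epsilon\le2^{\sqrt n}$, the accuracy guarantees of Result 1 can be achieved with $N^{O(1/\log\log N)}\,\mathrm{polylog}(ML)$ queries, gates and classical operations.*

This variant makes more queries than Result 1. We do not obtain both bounds with a single algorithm.

### 2.3 A separate delay for every variable

In a convecting flow every sensor may have its own delay, and the weight can then grow with $M$. For the energies, we can remove this dependence if we have a unitary $|m\rangle|0\rangle\mapsto|m\rangle|Q_m\rangle$ that prepares the normalized slices $Q_{m**}$. The usual QRAM data structure provides one.

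Put $p_m=\|Q_{m**}\|^2$. Suppose that $\|\rho-S\|_\mu\le\eta$ for some $S=\sum_h\chi_hA_h$, and that for all $k,m,m'$,

$$(\rho_k)_{mm}\le Kp_m,\qquad\sum_h|(A_h)_{mm'}|\le K\sqrt{p_mp_{m'}}. \tag{5}$$

These conditions are preserved when each variable is delayed by its own cyclic lag.

Sample $m_1,\dots,m_s$ independently from $p$, and let $Q'$ have slices $Q_{m_i**}/\sqrt{sp_{m_i}}$. One query prepares $|Q'\rangle$. Primes will denote the quantities associated with $Q'$. Let $G_k=C'_k/\mu_k$ and $t_k=\mathrm{tr}\,G_k=\mu'_k/\mu_k$.

Factor $\rho_k=YY^\dagger$. The nonzero eigenvalues of $G_k$ are those of

$$\frac1s\sum_i Y_{m_i*}^\dagger Y_{m_i*}/p_{m_i}.$$

Each summand has mean $Y^\dagger Y$. By (5), its trace and its Frobenius norm have second moment at most $K$. Hence $|t_k-1|$ and the largest eigenvalue discrepancy between $G_k$ and $\rho_k$ both have mean square at most $K/s$. It follows that $\mathbb E\|\mu'-\mu\|_1\le\sqrt{K/s}$. Also $\|\rho'_k-G_k\|_F\le|t_k-1|$.

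Define $(S'_k)_{ij}=(S_k)_{m_im_j}/(s\sqrt{p_{m_i}p_{m_j}})$. This delay model has weight at most $sK$, and $\|S'_k\|_F\le K$. Treating off-diagonal and diagonal entries separately gives

$$\mathbb E\|G-S'\|_\mu^2\le\eta^2+4K^2/s .$$

Now replace $G$ by $\rho'$ and $\mu$ by $\mu'$. Since $\|\rho'_k-S'_k\|_F\le1+K$, we get

$$\big(\mathbb E\,\eta_{sK}(Q')^2\big)^{1/2}\le\eta+O(K^{5/4}s^{-1/4}).$$

Solve Problem 1 on $Q'$ with weight $sK$ and accuracy $\epsilon/2$. Returning to the weights $\mu$ and the eigenvalues of $\rho$ adds at most $(K/s)^{1/4}+2\sqrt{K/s}$ to the root-mean-square error. So $s=O(K^5/\epsilon^4)$ suffices.

**Result 3 (Individual delays).** *Suppose that $\|\rho-S\|_\mu\le\eta$ and (5) hold, and that the slice-preparation unitary and its inverse are also available. Then the relative energies can be estimated with error $\eta+\epsilon$, in the sense of (1), within the query bound of Result 1. If $K/\epsilon\le2^{\sqrt n}$, this can alternatively be done within the time bound of Result 2.*

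### 2.4 Dequantized broadband SPOD

**Upper bound.** We combine row sampling [18] with a bilinear estimator of the kind used for Forrelation [19].

**Lemma 3.** *Let $f,g:\mathbb Z_N\to[-1,1]$. With $\sqrt N\,\mathrm{poly}(1/\delta)$ SQ queries, which do not depend on $f$ or $g$, one can estimate $\mathrm{tr}\,X_f$, $\mathrm{tr}(X_fX_g)$ and the sorted positive eigenvalues of $X_f$ within $\delta$, with probability at least $2/3$.*

*Proof.* Flatten $Q$ to an $M\times LN$ matrix $Z$. Then $X_f=ZT_fZ^\top$, where $T_f=I_L\otimes\tau_f$ and $\tau_f$ is a Hermitian circulant with eigenvalues $f(k)$.

Sample $s$ rows by squared norm and rescale each to norm $s^{-1/2}$, obtaining $Z'$. Put $B=Z^\top Z$ and $B'=Z'^\top Z'$. Then $\mathbb EB'=B$ and $\mathbb E\|B'-B\|_F^2\le1/s$. Replace $X_f$ by the $s\times s$ matrix $Z'T_fZ'^\top$. This has three effects.

* The trace becomes an average of $s$ independent unbiased estimates in $[-1,1]$.
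* The quantity $\mathrm{tr}(X_fX_g)=\mathrm{tr}(T_fBT_gB)$ changes by at most $2\|B-B'\|_F$.
* The positive eigenvalues are those of $B^{1/2}T_fB^{1/2}$. They change by at most $2\|B^{1/2}-B'^{1/2}\|\le2\|B-B'\|^{1/2}$.

Thus $s=O(\delta^{-4})$ suffices. It remains to estimate $u^\top T_fv$ for unit rows $u$ and $v$.

Sample a block $l$ with probability $q_l=(\|u_l\|^2+\|v_l\|^2)/2$. Return zero if $u_l$ or $v_l$ vanishes, and otherwise normalize them to $x$ and $y$. Let $\tilde x$ be the average of $D=\lceil\sqrt N\rceil$ independent vectors $e_t/x_t$, with $t$ drawn with probability $x_t^2$. Define $\tilde y$ independently in the same way. Then $\mathbb E\tilde x=x$ and $\mathbb E\tilde x\tilde x^\top\preceq xx^\top+I/D$, so

$$\mathbb E|\tilde x^\top\tau_f\tilde y|^2\le1+2/D+N/D^2\le4 .$$

Multiplying by $\|u_l\|\|v_l\|/q_l\le1$ gives an unbiased estimate of $u^\top T_fv$ with variance at most 4. Average $\mathrm{poly}(1/\delta)$ repetitions for each pair of rows. ∎

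Let $\mathcal T$ consist of the real and imaginary parts of the characters. Taking medians of $O(n+\log J)$ repetitions, we estimate $\mathbb E_\mu[fg]=\mathrm{tr}\,X_{fg}$ and $\mathrm{tr}(X_fX_g)$ for all $f,g\in\mathcal T$ at once. When the features lie in $\mathcal T$, these numbers determine

$$\|\mathbb E_\mu[fR]\|_F^2=\Big\|X_f-\sum_ic_iX_{f_i}\Big\|_F^2,\qquad c=(I+\Gamma)^{-1}\mathbb E_\mu[f\mathbf f].$$

Precision $1/\mathrm{poly}(J)$ determines this value within $\theta^2/8$. Under the premise of (2), some $f\in\mathcal T$ has value at least $\theta^2/2$, because $R_k$ is Hermitian. Choosing the largest estimate gives value at least $\theta^2/4$, so this rule is productive.

Finally, apply Lemma 3, again with medians, to $\tilde W(k,\cdot)/J$. Rescale and clip the eigenvalues. The error analysis of Section 2.1 then applies unchanged.

**Lower bound.** For the lower bounds fix $\epsilon=10^{-3}$. A *solver* is an algorithm that satisfies (1) with $K=2$ whenever $\eta_2(Q)\le\epsilon$. We write $\|\cdot\|_1$ for the trace norm of a matrix.

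**Lemma 4.** *There is a constant $\beta>0$ with the following property. Let $Q$ be random, with $\mathbb EC_k=\rho_k^*/N$ for density matrices $\rho_k^*$. Suppose that*

$$\mathbb E\sum_k\|C_k-\mathbb EC_k\|_1\le\beta,\qquad\max_k\|\rho_k^*-S_k\|_F\le\beta$$

*for a delay model $S$ of weight 2. Whether $k$ is uniform or drawn from $\mu$, a solver estimates $\lambda_{\max}(\rho_k^*)$ within $1/20$ with probability at least $0.99$.*

*Proof.* Taking traces gives $\mathbb E\sum_k|\mu_k-1/N|\le\beta$. Hence $\mathbb E\sum_k\mu_k\|\rho_k-\rho_k^*\|_1\le2\beta$ and $\mathbb E\|\rho-\rho^*\|_\mu^2\le3\beta$.

Draw $k\sim\mu$. Except with probability $O(\beta)$, we have $\eta_2(Q)\le\epsilon$ and $\|\rho_k-\rho_k^*\|\le1/40$. When $\eta_2(Q)\le\epsilon$, the solver errs by more than $1/40$ with probability at most $(80\epsilon)^2=0.0064$. Using a uniform $k$ changes these probabilities by at most $\beta$. ∎

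Take $M=2$, and let the two variables be $x_{lt}/\sqrt{2LN}$ and $y_{lt}/\sqrt{2LN}$, where $x$ consists of independent uniform signs. In the first case $y$ is an independent copy of $x$. In the second, $y_{lt}=x_{l,t+h}$ for a uniform $h\in\mathbb Z_N$. For fixed $h$, the two cases have

$$\rho_k^*=\frac12I\qquad\text{and}\qquad\rho_k^*=\frac12\begin{pmatrix}1&\overline{\chi_h(k)}\\ \chi_h(k)&1\end{pmatrix}.$$

Both are delay models of weight less than 2. Their top eigenvalues are $1/2$ and 1.

A unitary Fourier coefficient of a random sign vector has fourth moment at most 3. Therefore $\mathbb E\sum_k\|C_k-\mathbb EC_k\|_1=O(L^{-1/2})$. For a large constant $L$, Lemma 4 shows that a solver distinguishes the cases with advantage $0.98$.

All entries have the same modulus, so norms and sampled indices reveal nothing. For entry queries we use the birthday argument for shifts [20]. Fix the algorithm's coins and a transcript of $T$ distinct queries. For all but $T^2$ values of $h$, no queried $y_{lt}$ is a copy of a queried entry of $x$. For those $h$ the transcript has probability $2^{-T}$ in both cases. The advantage is thus at most $T^2/N$.

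**Result 4 (Classical complexity).** *A classical algorithm solves Problem 1 with $\mathrm{poly}(K/\epsilon)\sqrt N\log N$ SQ queries. For $K=2$ and $\epsilon=10^{-3}$, every classical algorithm needs $\Omega(\sqrt N)$ SQ queries, even under Assumption 1 with $M=2$ and $L=O(1)$.*

On these instances $U_Q$ costs one phase query to the signs. The separation therefore does not rely on work hidden in state preparation.

### 2.5 Quantum lower bounds

We use two results of Zhandry. Consider a quantum algorithm making $T$ queries to a list $(z_l)$ of independent samples from a distribution $\mathcal D$. Replace the list by $(z'_{i(l)})$, where $z'_1,\dots,z'_s$ are independent samples and $i$ is a uniformly random function into $\{1,\dots,s\}$. The acceptance probability changes by $O(T^3/s)$ [21]. Moreover, an $O(T)$-wise independent function $i$ gives exactly the same acceptance probability as a uniform one [22].

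Given a list $(k_l,m_l)\in\mathbb Z_N\times\{1,2\}$ of length $L=N^2$, define

$$Q_{mlt}=\frac{\mathbf 1[m=m_l]}{\sqrt{LN}}\Big(\cos\frac{2\pi k_lt}N+\sin\frac{2\pi k_lt}N\Big). \tag{6}$$

Two list queries and $\mathrm{poly}(n)$ gates implement $U_Q$. Block $l$ splits its energy equally between $k_l$ and $-k_l$. Thus $C_k$ is diagonal, and its entries are the symmetrized empirical frequencies of the list.

For independent samples, $\mathbb E\sum_k\|C_k-\mathbb EC_k\|_1\le\sqrt{2N/L}=o(1)$. If $k_l$ is uniform, then also $\mathrm{tr}\,\mathbb EC_k=1/N$.

**Some assumption is necessary.** Let $K=\sqrt N$, so that $\eta_K=0$ on every input. Let $\mathcal D$ be uniform. Draw $k\sim\mu$ with one query and run a $T$-query algorithm for Problem 1.

For an independent list, Lemma 4 gives $\tilde\nu_{k,1}\le0.55$ with probability $0.99$. For a list built from $s=\lfloor N/200\rfloor$ samples, a second sample has frequency $\pm k$ with probability at most $0.01$. Otherwise $\nu_{k,1}=1$, so $\tilde\nu_{k,1}\ge0.9$ with probability at least $0.98$. Hence $T^3/N=\Omega(1)$.

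**The running time.** We use the following exponential form of the learning with errors (LWE) assumption [23].

**Assumption 3 (Exponential LWE).** *Let $q$ be the power of two in $[d^3,2d^3)$. Draw the coordinates of a secret $\mathbf s\in\mathbb Z^d$, and each error $e$, from the discrete Gaussian of parameter $d$. Let each $\mathbf a\in\mathbb Z_q^d$ be uniform. No quantum algorithm running in time $2^{o(d)}$ distinguishes classical samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e\bmod q)$ from uniform samples with advantage $1/4$ for all large $d$.*

We trade dimension for modulus, as in [24]. Put $N=q^d$, so that $\log N/\log\log N=\Theta(d)$. Convert a sample $(\mathbf a,b)$ to a pair $(k,m)$ by

$$k=\sum_{i=1}^da_iq^{d-i},\qquad\Pr[m=1]=\tfrac34+\tfrac14\cos(2\pi b/q),$$

where $0\le a_i<q$. The frequency $k$ is uniform. If the samples are uniform, (6) has $\rho_k^*=\mathrm{diag}(3/4,1/4)$.

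For LWE samples, fix $\mathbf s$ and put $h=\sum_js_jq^{j-1}$. The fractional part of $q^{j-1}k/N$ lies in $[a_j/q,(a_j+1)/q)$. Hence $hk/N$ and $b/q$ differ modulo 1 by at most $(\|\mathbf s\|_1+|e|)/q$. We have $\mathbb E|e|=O(d)$, and $\|\mathbf s\|_1=O(d^2)$ with probability $1-o(1)$. For such a secret, uniformly in $k$,

$$\rho_k^*=\mathrm{diag}\big(\tfrac34,\tfrac14\big)+\tfrac14\cos(2\pi hk/N)\,\mathrm{diag}(1,-1)+o(1).$$

The main term is a delay model of weight less than 2, so Lemma 4 applies in both cases.

Run a solver at a uniform $k$ and accept if $|\tilde\nu_{k,1}-3/4|>1/16$. For uniform samples the acceptance probability is at most $0.01$. For any $h$, we have $\mathbb E_k\cos^2(2\pi hk/N)\ge1/2$, so the cosine has modulus at least $1/2$ with probability at least $1/3$. For LWE samples the acceptance probability is therefore at least $1/3-0.01-o(1)$.

Suppose the solver runs in time $T$, and stop it after that time on every input. By Zhandry's results, $O(T^3)$ samples simulate the list with error $0.01$ in each case. This distinguishes LWE from uniform with advantage above $1/4$ in time $\mathrm{poly}(T,d)$.

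**Result 5 (Quantum lower bounds).** *Let $M=2$, $L=N^2$ and $\epsilon=10^{-3}$.*

1. *For $K=\sqrt N$, Problem 1 requires $\Omega(N^{1/3})=\Omega(K^{2/3})$ quantum queries. A polynomial dependence on $K$ is therefore necessary.*
2. *Under Assumption 3, no quantum algorithm solves Problem 1 in time $N^{o(1/\log\log N)}$, even for $K=2$ and under Assumption 1.*

## 3 Conclusion

| Resource | Access model | Upper bound | Lower bound |
|---|---|---|---|
| Quantum queries | $U_Q,U_Q^\dagger$ | $O(\log N)$ (Result 1) | None proved here |
| Quantum time | $U_Q,U_Q^\dagger$ | $N^{O(1/\log\log N)}$ (Result 2) | Not $N^{o(1/\log\log N)}$, under Assumption 3 (Result 5) |
| Classical queries | $\mathrm{SQ}(Q)$ | $O(\sqrt N\log N)$ (Result 4) | $\Omega(\sqrt N)$ (Result 4) |

Table 1: Complexity of Problem 1 under Assumption 1, for $K=2$ and $\epsilon=10^{-3}$. Time counts each oracle call as one step and omits factors $\mathrm{polylog}(ML)$.

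The dequantization of [3] does not extend to broadband flows with unknown delays. In the same access models, the quantum advantage is exponential in queries and superpolynomial in time, and both separations are unconditional. A logarithmic number of copies of $\sigma$ tests all delays simultaneously, whereas $T$ classical samples in time cover at most $T^2$ of them.

The accuracy guarantee is an energy-weighted average over frequencies. The polynomials in $K/\epsilon$ have large, unoptimized degrees, so we make no claim of practical advantage. It remains open to find the optimal degrees, and to decide whether polylogarithmically many queries and subpolynomial time can be achieved together.

## References

[1] A. Towne, O. T. Schmidt and T. Colonius. Spectral proper orthogonal decomposition and its relationship to dynamic mode decomposition and resolvent analysis. *J. Fluid Mech.* 847, 2018.

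[2] D. R. Brillinger. *Time Series: Data Analysis and Theory*. Holden-Day, 1981.

[3] J. Erle, D. Halpenny, G. Mengaldo and A. Luongo. Quantum spectral proper orthogonal decomposition. Manuscript.

[4] E. Tang. Quantum principal component analysis only achieves an exponential speedup because of its state preparation assumptions. *Phys. Rev. Lett.* 127, 2021.

[5] M. Ettinger and P. Høyer. On quantum algorithms for noncommutative hidden subgroups. *Adv. Appl. Math.* 25, 2000.

[6] G. Kuperberg. A subexponential-time quantum algorithm for the dihedral hidden subgroup problem. *SIAM J. Comput.* 35, 2005.

[7] O. Regev. Quantum computation and lattice problems. *SIAM J. Comput.* 33, 2004.

[8] A. Montanaro. Quantum pattern matching fast on average. arXiv:1408.1816.

[9] *Provably superpolynomial quantum speedup for noisy hidden shift via partial trace Pauli filtering*. arXiv:2612.49354.

[10] M. Fanizza, Y. Quek and M. Rosati. Learning quantum processes without input control. arXiv:2211.05005.

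[11] L. Song, J. Huang, A. Smola and K. Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. *ICML*, 2009.

[12] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* 20, 1992.

[13] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. arXiv:1806.01838.

[14] A. T. Kalai, Y. Mansour and E. Verbin. On agnostic boosting and parity learning. *STOC*, 2008.

[15] A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* 50, 2003.

[16] A. T. Kalai and V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.

[17] V. Feldman. Distribution-specific agnostic boosting. *ICS*, 2010.

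[18] A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* 51, 2004.

[19] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.* 47, 2018.

[20] T. Batu, F. Ergün, J. Kilian, A. Magen, S. Raskhodnikova, R. Rubinfeld and R. Sami. A sublinear algorithm for weakly approximating edit distance. *STOC*, 2003.

[21] M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.

[22] M. Zhandry. Secure identity-based encryption in the quantum random oracle model. *CRYPTO*, 2012.

[23] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56, 2009.

[24] Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.
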